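\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\DB}{\mathrm D\mathcal B}

\title{\bf The fast-strategy limit of evolutionary opinion games:\\ memory, anomalous rates and non-convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the kinetic opinion game of Albi, Piu and Reynolds, with state-dependent payoffs and diffusion coefficient $1-v^2$, as the ratio $\eps$ of the strategy and opinion time scales tends to zero. For fully mixed initial strategies, every limit point is a follow-the-leader dynamics, in which agents maximize their accumulated payoff. We then classify the limits for smooth payoffs and regular product data, with opinions and convictions supported away from the extremes. We assume a non-degeneracy condition on the payoff gains, and a transversality and growth condition on the game with frozen opinions. The solutions then converge along a sequence $\eps_n$ if and only if the averaged payoffs of the frozen game converge along the times $1/\eps_n$. For the quadratic benchmark with unequal weights and generic costs and data, the limit exists on every bounded time interval. Its sharp order is explicit and can be smaller than one. For a suitable datum and an open set of two-strategy payoffs, the limit does not exist.
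\end{abstract}

\section{Introduction}

In spatially inhomogeneous evolutionary games \cite{AFMS}, an agent moves according to a mixed strategy, and the strategy follows a replicator equation whose payoffs depend on the positions of all agents. When strategies adapt much faster than positions, it is customary to eliminate them. One assigns to each agent an equilibrium strategy of the game at the current positions, and expects an error of the order of the ratio $\eps$ of the time scales.

Albi, Piu and Reynolds \cite{APR} introduced a model of this kind for opinion formation. The position is a diffusing public opinion, and the strategy weighs compromise against a private conviction. For constant payoffs they obtained a formal fast-strategy reduction by a Chapman--Enskog expansion. For state-dependent payoffs, where the coupling acts in both directions, they observed that the expansion does not determine the leading order. They suggested selecting an evolutionarily stable state for each frozen opinion and conviction, and left open both the identification of the limit and the proof of convergence. These two questions are the subject of this paper.

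The closest rigorous results are the fast-reaction limits of Bonafini, Fornasier and Schmitzer \cite{BFS} and of Almi, D'Eramo, Morandotti and Solombrino \cite{ADMS}. Both add an entropic term to the replicator equation and assume that payoffs do not depend on the opponent's strategy, so that the fast dynamics has a unique attracting state. The inertia of the unregularized dynamics is noted in \cite[Example 2.1]{BFS}. The dependence of replicator strategies on cumulative payoffs is classical \cite{Rustichini,LS}, as is the relation between their time averages and the best-response dynamics \cite{HSV}; the version of the latter that appears here is due to Ely and Sandholm \cite{ES}. The idea that the limits of a regularized singular equation are governed by an attractor in logarithmic time comes from Drivas and Mailybaev \cite{DM}, who treat ordinary differential equations. Kinetic McKean--Vlasov equations with rough coefficients are studied, from the viewpoint of well-posedness, in \cite{Zhang,PRV}.

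We use no regularization, and we let payoffs depend on the opponent's strategy. This causes three difficulties. In the limit the opinion drift is discontinuous in a variable that carries no noise. The noise that reaches this variable degenerates at the extreme opinions and at the critical points of the gain. Finally, every agent starts exactly on the discontinuity, so the Lipschitz constant of the mean-field interaction is of order $1/t$, which is critical for uniqueness.

We first show that, for Lipschitz payoffs and fully mixed initial strategies, every limit point is a kinetic follow-the-leader dynamics (Theorem~\ref{thm:ftl}). For initial opinions away from the extremes, such a dynamics agrees with an instantaneous equilibrium selection only if almost every conviction has one strategy that is optimal at all opinions and almost all times (Proposition~\ref{prop:noqs}).

Our main result, Theorem~\ref{thm:main}, classifies the limits for any number of strategies. Let $z(\zeta)$ be the payoff profile, averaged over $[0,\zeta]$, of the game in which opinions are frozen at their initial values. We make three assumptions:
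\begin{itemize}
\item[(A1)] payoffs are smooth, and the datum is a regular product with opinions and convictions away from $\pm1$;
\item[(A2)] the limit points of $z$ have transversal ties, and perturbations of $z$ grow at most like a power of $\zeta$ smaller than $1/2$;
\item[(A3)] the gains have no zero of order three or more in the opinion, uniformly in $\eps$.
\end{itemize}
Then \emph{the solutions converge along $\eps_n\to0$ if and only if $z(1/\eps_n)$ converges}, and the set of fast-strategy limits is homeomorphic to the $\omega$-limit set of $z$.

For the quadratic two-strategy payoffs of \cite{APR}, with unequal weights, data as in (A1), and generic costs and initial strategies, we verify (A2) and (A3). The limit exists on every bounded time interval and has the sharp order $1-\lambda_*$, where $\lambda_*\in[0,1)$ is an integral over the initial segregation hyperbola (Theorem~\ref{thm:bench}). When $\lambda_*>0$, no expansion in integer powers of $\eps$ is possible. With equal weights we obtain the same upper bound on a short time interval. We also exhibit a datum and an open set of smooth two-strategy payoffs for which the opinion--conviction distribution has a continuum of limit points (Theorem~\ref{thm:nolimit}).

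Section~\ref{sec:model} identifies the limit equation and Section~\ref{sec:layer} treats the initial layer. The uniform estimates are proved in Section~\ref{sec:est} and the main theorem in Section~\ref{sec:main}. Section~\ref{sec:two} contains the two-strategy applications.

\section{Kinetic formulation with cumulative payoffs}\label{sec:model}

An agent has an opinion $v\in I=[-1,1]$, a fixed conviction $u\in I$, and a mixed strategy $\sigma$ in the simplex with vertices $e_1,\dots,e_K$. Let $\Theta(\sigma)=\theta\cdot\sigma$ with $\theta\in[0,1]^K$, let $D(v)=1-v^2$, and let $\nu>0$. With $\tau_v=1$ and $\tau_\sigma=\eps$, the equation of \cite{APR} is
\begin{equation}\label{eq:vfp}
\partial_tf+\partial_v\big([\Theta(\sigma)(m-u)+u-v]f\big)+\frac1\eps\sum_i\partial_{\sigma_i}\big(\sigma_i(p_i-\sigma\cdot p)f\big)=\frac{\nu^2}2\partial_{vv}(D^2f).
\end{equation}
Here $m(t)$ is the mean opinion. The payoffs are $p(t)=\J q(t)$, where $q=\int\sigma f\dd\sigma$ is a vector measure on $I^2$ and
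\[
(\J q)_i(v,u)=\sum_j\int_{I^2}J_{ij}(v,u,v_*,u_*)\,q_j(\mathrm dv_*,\mathrm du_*).
\]
For Lipschitz $J$ the associated McKean--Vlasov process is unique \cite{Sznitman}, and by the solution $f^\eps$ we mean its law. Integrating the replicator equation, we can write this process as
\begin{gather}
\mathrm dv_t=[\Theta(\sigma_t)(m(t)-u)+u-v_t]\dd t+\nu D(v_t)\dd W_t,\qquad Y_t=\int_0^tp(s,v_s,u)\dd s,\label{eq:sde}\\
\sigma_t=\Phi_{Y_t/\eps}(\sigma_0),\qquad \Phi_y^i(\sigma)=\frac{\sigma_i\mathrm e^{y_i}}{\sum_j\sigma_j\mathrm e^{y_j}}.\label{eq:soft}
\end{gather}
We write $y_{ij}=y_i-y_j$, and $\mathbf b(y)=e_i$ when $i$ is the first index at which $y$ is maximal. The letters $C,c$ denote positive constants independent of $\eps$.

\begin{theorem}[Follow-the-leader limit]\label{thm:ftl}
Let $J$ be Lipschitz, let $\sigma_0$ be almost surely interior, and let $T>0$. Every sequence $\eps_n\to0$ has a subsequence along which $(u,v,\int_0^\cdot\sigma\dd s)$ converges in law on $[0,T]$. The limit is a weak solution of \eqref{eq:sde}, with $m$ and $p$ computed from its own law, and
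\begin{equation}\label{eq:ftl}
\operatorname{supp}\sigma_t\subset\operatorname*{arg\,max}_iY_{t,i}\qquad\text{for a.e. }t,\text{ almost surely.}
\end{equation}
\end{theorem}

\begin{proof}
The coefficients are bounded, so the laws of $(u,\sigma_0,v,\int_0^\cdot\sigma\dd s)$ are tight. By Skorokhod's theorem we may assume almost sure uniform convergence. Then $\sigma^\eps\to\sigma$ weakly-$*$ in $L^\infty(0,T)$. The drift is affine in $\sigma$, so the martingale problem for $v$ passes to the limit. So does $Y_t=\E_*\int_0^tJ(v_s,u,v_{*,s},u_*)\sigma_{*,s}\dd s$, where the star denotes an independent copy. Finally, $\sigma^\eps_i\le\sigma_{0,j}^{-1}\exp(Y^\eps_{ij}/\eps)\to0$ wherever $Y_i<Y_j$.
\end{proof}

When ties are negligible, the law $F$ of $(v,u,Y)$ therefore solves, in the weak sense,
\begin{equation}\label{eq:limit}
\partial_tF+p\cdot\nabla_YF+\partial_v\big([\Theta(\mathbf b(Y))(m-u)+u-v]F\big)=\frac{\nu^2}2\partial_{vv}(D^2F),\qquad q=\int\mathbf b(Y)F\dd Y,
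\end{equation}
with $Y=0$ initially. The fast variable has been replaced by a slow memory variable. An evolutionarily stable strategy is a best reply to the current payoffs, so the next statement rules out that selection principle except in trivial cases.

\begin{proposition}[Failure of instantaneous equilibrium selection]\label{prop:noqs}
Consider a limit from Theorem~\ref{thm:ftl} with $|v_0|<1$ almost surely. Suppose that, almost surely, $\sigma_t$ is a best reply to $p(t,v_t,u)$ for a.e.\ $t\le T$. Then for almost every conviction $u$ there is one index $i$ such that $p_i(t,v,u)=\max_jp_j(t,v,u)$ for a.e.\ $t\le T$ and all $v$.
\end{proposition}

\begin{proof}
By \eqref{eq:ftl}, the Lipschitz function $\max_jY_j$ has derivative $\sigma\cdot p=\max_jp_j$ almost everywhere. Hence a strategy that leads at time $T$ is optimal along the path at almost every earlier time.

Suppose the conclusion fails at $u$. Then each $i$ is suboptimal on a set $E_i\times O_i$, where $E_i$ has positive measure and $O_i$ is an open interval. Choose distinct density points $t_i\in E_i\cap(0,T)$. The drift of $v$ is bounded and its noise is non-degenerate inside $I$. By Girsanov's theorem and the full support of Wiener measure, with positive conditional probability $v$ lies in $O_i$ near $t_i$ for every $i$. On this event no strategy is optimal at almost all times. So such convictions form a null set.
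\end{proof}

From now on we make the following assumption.

\medskip\noindent\textbf{(A1) Payoffs and data.} The $J_{ij}$ are smooth and $f_0=\rho_0(v,u)\,g_0(\mathrm d\sigma)$. The density $\rho_0$ is $C^1$ and supported in $[-\bar u,\bar u]^2$ with $\bar u<1$, and $\int\sum_i|\log\sigma_i|\,g_0(\mathrm d\sigma)<\infty$.

\medskip
Let $U$ be the support of the conviction marginal. Payoff profiles are measured in $X=C^3(I^2;\R^K)$, with norm $\|\cdot\|$. Vector measures are measured in the norm $\|\cdot\|_*$ dual to $C^1(I^2;\R^K)$, so that $\|\J q\|_{C^k}\le C_k\|q\|_*$ for every $k$. We set
\[
d_T(q,q')=\int_0^T\|q(t)-q'(t)\|_*\dd t .
\]

\section{The frozen game and the initial layer}\label{sec:layer}

\subsection{Choice maps}

For $z\in X$ and $\eta>0$ define the vector measures
\[
\B_\eta(z)=\rho_0\int\Phi_{z/\eta}(\sigma)\,g_0(\mathrm d\sigma),\qquad \B_0(z)=\rho_0\,\mathbf b(z).
\]
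Let $\gamma$ have independent standard Gumbel components, independent of everything else, and put $\xi=\log\sigma_0+\gamma$. The random utility formula \cite{McFadden} reads $\Phi_{y/\eta}(\sigma_0)=\E_\gamma\mathbf b(y+\eta\xi)$. With the convention $\Phi_{y/0}=\mathbf b(y)$, it gives
\begin{equation}\label{eq:gumbel}
|\Phi_{y/\eta}(\sigma_0)-\Phi_{y'/\eta'}(\sigma_0)|\le2\sum_{i<j}\PP_\gamma\big(|y_{ij}+\eta\xi_{ij}|\le2|y-y'|+2|\eta-\eta'||\xi|\big).
\end{equation}
By (A1), $\xi$ is independent of $(v_0,u)$, and its density $\varphi$ satisfies $\int(1+|\xi|)(\varphi+|\nabla\varphi|)<\infty$.

We call $z$ \emph{regular} if, whenever several of its components coincide at a point of $\operatorname{supp}\rho_0$, their gradients there are affinely independent. This is an open condition. For $K=2$ it says that the gain has non-zero gradient on its zero set.

\begin{lemma}[Smoothness of the choice maps]\label{lem:static}
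A compact set $\Lambda$ of regular profiles has a neighborhood $\mathcal N$ with the following properties.
\begin{itemize}
\item[(i)] $\PP(|z_{ij}(v_0,u)+\eta\xi_{ij}|\le r)\le Cr$ for $z\in\mathcal N$, $i\ne j$, $\eta\ge0$ and $r>0$. Consequently, on $\mathcal N$ the maps $\B_\eta$ are uniformly Lipschitz and $\|\B_\eta-\B_0\|_*\le C\eta$.
\item[(ii)] $\B_0$ is $C^1$ on $\mathcal N$. With $\Gamma_{ij}=\{z_i=z_j=\max_lz_l\}$,
\begin{equation}\label{eq:DB}
\langle\DB_0(z)h,\phi\rangle=\sum_{i<j}\int_{\Gamma_{ij}}\phi_{ij}\,h_{ij}\,\frac{\rho_0}{|\nabla z_{ij}|}\dd\mathcal H^1 .
\end{equation}
Moreover $\DB_\eta(z')\to\DB_0(z)$ as $\eta\to0$ and $z'\to z$, uniformly for $z\in\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the coarea formula, $z_{ij}(v_0,u)$ has a uniformly bounded density on some interval $[-c,c]$. For values outside this interval we use that the density of $\eta\xi_{ij}$ at $y$ is at most $C/|y|$. The consequences follow from \eqref{eq:gumbel}.

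(ii) Near any point of $\operatorname{supp}\rho_0$, the differences of the components that are maximal there can be completed to a chart, in which $\mathbf b(z)$ is a fixed function. Using a partition of unity and differentiating the change of variables gives \eqref{eq:DB}, as in semi-discrete optimal transport \cite{KMT}. In these charts the $\Gamma_{ij}$ are fixed segments, so \eqref{eq:DB} is continuous in $z$ in operator norm.

For the last claim, split $\B_\eta(z')=\E\B_0(z'+\eta\xi)$ with a cutoff $\chi(\eta\xi)$, where $\chi=1$ near $0$ and $\chi$ has small support. The derivative of the first part is $\E[\chi(\eta\xi)\DB_0(z'+\eta\xi)]$, which tends to $\DB_0(z)$. In the second part we move the derivative onto the density of $\xi$. The result is bounded by $C\int_{|\xi|>c/\eta}(\eta^{-1}|\nabla\varphi|+\varphi)$, which tends to zero.
\end{proof}

\subsection{Dynamics with frozen opinions}

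If opinions do not move, the cumulative payoff in the fast time $\zeta=t/\eps$ solves the globally Lipschitz equation $\mathcal T'=\J\B_1(\mathcal T)$, with $\mathcal T(0)=0$. The average $z(\zeta)=\mathcal T(\zeta)/\zeta$ satisfies
\begin{equation}\label{eq:frozen}
\zeta\frac{\mathrm dz}{\mathrm d\zeta}=\J\B_{1/\zeta}(z)-z .
\end{equation}
It is bounded in every $C^k$. Its set $\Lambda$ of limit points in $X$ as $\zeta\to\infty$ is therefore non-empty, compact and connected. Put $L(z)=\J\DB_0(z)$.

\medskip\noindent\textbf{(A2) Regularity of the frozen game.} The elements of $\Lambda$ are regular. There is $\lambda\in[0,3/2)$ such that the solutions of $\zeta\,\mathrm dh/\mathrm d\zeta=L(z(\zeta))h$ satisfy
\[
\|h(\zeta)\|\le C(\zeta/\zeta')^\lambda\|h(\zeta')\|\qquad\text{for }\zeta\ge\zeta'\text{ and }\zeta'\text{ large.}
\]

Here $h$ is a perturbation of $\zeta z$, so perturbations of $z$ grow at most like $\zeta^{\lambda-1}$. If $\Lambda=\{z_*\}$ is regular, Duhamel's formula shows that the bound holds for every $\lambda$ larger than the maximal real part of the spectrum of $L(z_*)$.

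\begin{lemma}[Initial layer]\label{lem:layer}
Assume (A1)--(A2), and let $z^\eps(t)=t^{-1}\int_0^tp^\eps(s)\dd s$. There is $t_*>0$, independent of $\eps$, such that
\[
\|z^\eps(t)-z(t/\eps)\|+\|q^\eps(t)-\B_{\eps/t}(z(t/\eps))\|_*\le C\sqrt t,\qquad0<t\le t_* .
\]
\end{lemma}

\begin{proof}
Let $\omega_t=\sup_{s\le t}|v_s-v_0|$. Given the initial state, $\omega_t>k\sqrt t$ has probability at most $Ck^{-8}$. Moreover $|Y_t/t-z^\eps(t)(v_0,u)|\le C\omega_t$. Apply \eqref{eq:gumbel} with $\eta=\eta'=\eps/t$, and sum over the ranges $|z^\eps_{ij}+\eta\xi_{ij}|\in[k\sqrt t,(k+1)\sqrt t]$. By Lemma~\ref{lem:static}(i),
\[
\|q^\eps(t)-\B_{\eps/t}(z^\eps(t))\|_*\le C\sqrt t
\]
whenever $z^\eps(t)\in\mathcal N$. The same bound holds for $t\le R\eps$, with $C$ depending on $R$, because $\eta\xi_{ij}$ then has density at most $R$.

Thus $h=t(z^\eps(t)-z(t/\eps))$ satisfies
\[
\dot h=\J[\B_{\eps/t}(z^\eps(t))-\B_{\eps/t}(z(t/\eps))]+O(\sqrt t).
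\]
For $t\le R\eps$ the bracket is $O(\|h\|/\eps)$, and Gronwall's lemma gives $\|h\|\le C_Rt^{3/2}$. For $t\ge R\eps$, Lemma~\ref{lem:static}(ii) gives
\[
\dot h=t^{-1}L(z(t/\eps))h+O(\delta\|h\|/t)+O(\sqrt t),
\]
where $\delta$ is as small as we wish if $R$ is large and $\|h\|/t$ stays small. Since $\lambda<3/2$, Duhamel's formula yields $\sup t^{-3/2}\|h\|\le C_R+C\delta\sup t^{-3/2}\|h\|$. We absorb the last term. By continuity, $\|h\|/t$ does stay small up to a time $t_*$ independent of $\eps$. The bound on $q^\eps$ follows from the Lipschitz property of $\B_{\eps/t}$.
\end{proof}

\section{Estimates uniform in the time scales}\label{sec:est}

We fix $T>0$ and add a condition that prevents agents from lingering near a tie.

\medskip\noindent\textbf{(A3) Non-degeneracy of the gains.} There are $c_0,R_0,\eps_0>0$ with the following property. For $i\ne j$, $u\in U$, and each rectangle in $[0,T]\times I$ with sides at most $c_0$, one can choose $k\in\{0,1,2\}$ and a sign such that, for all $\eps\le\eps_0$,
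\[
\pm\partial_v^kp^\eps_{ij}(t,v,u)\ge c_0\qquad\text{at all points of the rectangle with }t\ge R_0\eps .
\]

\begin{remark}[Sufficient conditions]\label{rem:A3}
Condition (A3) holds for every $T$ if, for each $i\ne j$, there is $k\in\{1,2\}$ such that $\partial_v^k(J_{il}-J_{jl})$ has one strict sign on $I^4$, the same for all $l$. It holds for small $T$ if (A2) holds, $\Lambda=\{z_*\}$, and no function $z_{*,ij}(\cdot,u)$ with $i\ne j$ and $u\in U$ has a zero of order three or more. Indeed, $z_*=\J\B_0(z_*)$ by \eqref{eq:frozen}, so Lemma~\ref{lem:layer} places $p^\eps(t)$ near $z_*$ for $R_0\eps\le t\le T$ when $R_0$ is large.
\end{remark}

Throughout this section (A1)--(A3) hold and $\eps'\le\eps\le\eps_0$.

\subsection{Occupation of the switching surfaces}

\paragraph{Brownian coordinates.} Since $\dot m=\E[(1-\Theta)(u-m)]$, we have $|m|\le\bar u$. The opinion drift is thus $\hat v_t-v_t$ with $|\hat v_t|\le\bar u$. Put $V=1/D(v)$. The drift points inward for $|v|\ge\bar u$, so the It\^o drift of $V^N$ is at most $C_NV^N$. In particular $v$ never reaches $\pm1$. The variable $x=\nu^{-1}\operatorname{artanh}v$ satisfies
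\[
\mathrm dx=\beta\dd t+\mathrm dW,\qquad\beta=\nu^{-1}(\hat v-v)V+\nu v,\qquad|\beta|+|\partial_x\beta|\le CV,\qquad\partial_x=\nu D\,\partial_v .
\]
Given $(u,\sigma_0)$, the drift $\beta$ is a non-anticipating functional of the path. Let $\PP$ be the law of $x$, for any value of the time-scale ratio. Let $\QQ$ be the law of Brownian motion with the same initial state. As $\int\beta^2\dd t$ is finite on every continuous path, these laws are equivalent, with $\log(\mathrm d\PP/\mathrm d\QQ)=\int\beta\dd x-\frac12\int\beta^2\dd t$ \cite[Theorem~7.7]{LSh}. Write $\E_s$ for conditional expectation given the past at time $s$. Under both laws, the maximal inequality for the supermartingale $\mathrm e^{-Ct}V_t^{2N}$ gives
\begin{equation}\label{eq:mom}
\E_s\sup_{[s,T]}V^N\le C_NV_s^N .
\end{equation}

\paragraph{Good and bad scales.} For $s<t$ set $r=t-s$, $r_n=2^{-n}r$ and $s_n=t-r_n$. Fix a small $r_*>0$. If $r_n>r_*$, let $\mathcal E_n$ be the whole space. Otherwise, let $\mathcal E_n$ be the event that one of the following holds on $[s_n,s_{n+1}]$:
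\[
\sup V>r_n^{-1/20},\qquad\sup|x-x_{s_n}|>r_n^{9/20},\qquad\Big|\int\beta\dd x-\tfrac12\int\beta^2\dd t\Big|>r_n^{1/4}.
\]
By \eqref{eq:mom} and the Burkholder and Markov inequalities, the conditional probability of $\mathcal E_n$ at time $s$ is at most $Cr_n^6V_s^{2N_0}$ under both laws, with $N_0=60$.

Let $\G_n=\bigcap_{l\ge n}\mathcal E_l^c$ and $\G=\G(s,t)=\G_0$. On $\G_n$ the path stays within $4r_n^{9/20}$ of $x_{s_n}$ up to time $t$, and the Girsanov density over $[s_n,t]$ is $1+O(r_n^{1/4})$.

\begin{lemma}[Occupation estimate]\label{lem:occ}
Fix $u\in U$, $\sigma_0$ and $i\ne j$. Let $G(t,v)$ be a convex combination of $p_{ij}^\eps$ and $p_{ij}^{\eps'}$, let $y$ be adapted with $\dot y_t=G(t,v_t)$, and put
\[
A=\sup_{s\le t'\le t}\Big|\int_s^{t'}\partial_xG(t'',v_s)\dd t''\Big| .
\]
Let $N\ge0$, and let $\kappa\ge0$ be continuous with $\int\kappa\le1$. Under either law there is $\ell\ge0$ with $\int_s^T\ell\dd t\le CV_s^{N+N_0}$ such that, for $t>s$ and $t\ge2R_0\eps$,
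\[
\E_s[V_t^N\kappa(y_t)\mathbf 1_{\G^c}]\le\ell(t),\qquad
\E_s[V_t^N\kappa(y_t)\mathbf 1_{\G}]\le\ell(t)+CV_s^Nr^{-1/10}(A+r^{4/3})^{-3/2}.
\]
If $k=0$ is not needed in (A3), then $\ell\le CV_s^{N+N_0}$ pointwise.
\end{lemma}

\begin{proof}
\textit{Step 1: Brownian motion in a tube.} Suppose that $r\le r_*$ and $V_s\le r^{-1/20}$. Let $\mathcal C$ be the convex set of paths with $\sup_{[s,t]}|x-x_s|\le4r^{9/20}$. Suppose that $\pm\partial_v^kG\ge c_0$ in this tube during the second half of $[s,t]$, with $k\in\{1,2\}$. We claim that, under $\QQ$, the conditional law of $y_t$ restricted to $\mathcal C$ has density at most
\begin{equation}\label{eq:tube}
Cr^{-1/10}(A+r^{4/3})^{-3/2}.
\end{equation}
We use the stratification method \cite{DLS}. If $\psi(s)=0$ and $\|\dot\psi\|_{L^2}=1$, the component of $x$ along $\psi$ is a standard Gaussian variable independent of the remainder. It therefore suffices to bound the density on lines or planes of paths.

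Suppose $A\ge r^{4/3}$, and let $\alpha(t')=\partial_xG(t',v_s)$. The function $t'\mapsto\int_{t'}^t\alpha$ is Lipschitz, vanishes at $t$, and reaches $A/2$ in modulus. So it has one sign and modulus at least $A/4$ on an interval of length $cA$. Let $\dot\psi$ be the normalized indicator of that interval. Then $|\int\psi\alpha|\ge cA^{3/2}$ and $|\psi|\le C\sqrt A$. On $\mathcal C$, the derivative of $y_t$ along $\psi$ differs from $\int\psi\alpha$ by at most $C\sqrt A\,r^{29/20}$, which is negligible for small $r_*$. Hence $y_t$ is monotone on each segment, with slope at least $cA^{3/2}$. This gives \eqref{eq:tube}.

Suppose $A<r^{4/3}$. Then $k=2$, because $k=1$ would give $A\ge cr^{21/20}$. Let $\psi_1,\psi_2$ be normalized tent functions on the last two quarters of $[s,t]$. The Hessian of $y_t$ in these directions is diagonal, with entries
\[
\int\psi_l^2\,\partial_x^2G=\nu^2\int\psi_l^2D^2\,\partial_v^2G-2\nu\int\psi_l^2\,v\,\partial_xG .
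\]
On $\mathcal C$ the first term has a fixed sign and modulus at least $cr^{21/10}$. In the second we freeze $v$ at $v_s$ and integrate by parts, obtaining $O(rA+r^{49/20})=O(r^{7/3})$. Thus $\pm y_t$ is uniformly convex on each planar section of $\mathcal C$, with constant $cr^{21/10}$. In polar coordinates about its minimum on the section, the radial derivative is at least $cr^{21/10}$ times the radius. The preimage of an interval of length $l$ therefore has area at most $Cr^{-21/10}l$. This is again \eqref{eq:tube}.

\medskip\noindent\textit{Step 2: Transversal crossings.} Cover $[0,T]\times I$ by finitely many rectangles with sides at most $c_0/3$, and apply (A3) to their enlargements by $c_0/3$ on each side. We treat separately the events that $(t,v_t)$ lies in a given rectangle.

If $k=0$, let $\chi$ be a cutoff that equals one on the rectangle and is supported in its enlargement. Let $H'=\kappa$ with $0\le H\le1$. The drift of $H(y)\chi V^N$ is $\kappa(y)G\chi V^N+O(V^{N+1})$. By It\^o's formula and \eqref{eq:mom}, the integral of $\E_s[\kappa(y)\chi V^N]$ over $t\ge\max(s,R_0\eps)$ is at most $CV_s^{N+1}$. We include this contribution in $\ell$.

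\medskip\noindent\textit{Step 3: The last bad scale.} Let $k\in\{1,2\}$. If $\G_n$ occurs and $(t,v_t)$ lies in the rectangle, the tube over $[s_n,t]$ lies in the enlargement, provided $r_*$ is small. Its second half lies after $t/2\ge R_0\eps$. The Girsanov density and $V_t/V_{s_n}$ are bounded on $\G_n$. Step~1 then gives the stated bound on $\G_0$, and it bounds the contribution of $\G_n$, given the past at $s_n$, by $CV_{s_n}^Nr_n^{-21/10}$.

By the Borel--Cantelli lemma, $\G^c=\bigcup_n(\mathcal E_n\cap\G_{n+1})$ up to a null set. The event $\mathcal E_n$ is known at time $s_{n+1}$. By the Cauchy--Schwarz inequality, the contribution of $\G^c$ is at most
\[
C\sum_nr_n^{-21/10}\,\E_s[\mathbf 1_{\mathcal E_n}V^N_{s_{n+1}}]\le CV_s^{N+N_0}\sum_nr_n^{9/10}\le CV_s^{N+N_0}.\qedhere
\]
\end{proof}

\subsection{Sensitivity to the opinion}

From \eqref{eq:soft} we obtain, for every vector $\Upsilon$,
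\begin{equation}\label{eq:kernel}
|(\Upsilon\cdot\nabla_Y)\sigma|\le\frac2\eps\sum_{i<j}\sigma_i\sigma_j|\Upsilon_{ij}|\le4\sum_{i<j}\kappa_{ij}(Y_{ij})|\Upsilon_{ij}|,\qquad
\kappa_{ij}(y)=\frac1{2\eps}\mathrm e^{-|y/\eps+\log(\sigma_{0,i}/\sigma_{0,j})|}.
\end{equation}
Each $\kappa_{ij}$ has integral one.

Fix $t\le T$, $(u,\sigma_0)$, and a smooth $\phi$ with $\|\phi(s)\|_{C^1}\le1$. Let $w(s,x,Y)$ be the expectation of $\int_s^t\phi(t',v_{t'},u)\cdot\sigma_{t'}\dd t'$ for an agent that starts from $(x,Y)$ at time $s$ and follows \eqref{eq:sde}--\eqref{eq:soft} in the given fields $m^\eps,p^\eps$. For fixed $\eps$ the coefficients have bounded derivatives of all orders in $(v,Y)$, and so does $w$. It solves
\begin{equation}\label{eq:back}
\partial_sw+\beta\,\partial_xw+\tfrac12\partial_x^2w+p^\eps\cdot\nabla_Yw+\phi\cdot\sigma=0,\qquad w(t)=0 .
\end{equation}

\begin{lemma}[Uniform gradient bound]\label{lem:grad}
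With $N_1=4N_0+5$, we have $|\partial_xw|\le Ct^{1/8}V^{N_1}$, uniformly in $\eps$, $u\in U$, $\sigma_0$ and $\phi$.
\end{lemma}

\begin{proof}
We use a Bismut-type formula \cite{EL} in which only the perturbation of the opinion is cancelled. For $\tau\le1$ let $k(t')=(1-(t'-s)/\tau)_+$ and $\Upsilon_{t'}=\int_s^{t'}k\,\partial_xp^\eps$. Differentiate \eqref{eq:back} and apply It\^o's formula to $k\,\partial_xw+\Upsilon\cdot\nabla_Yw$. The terms $k\,\partial_xp^\eps\cdot\nabla_Yw$ cancel, leaving
\[
\partial_xw(s)=\E_s\int_s^t\Big[k\,\partial_x\phi\cdot\sigma+(k\,\partial_x\beta-\dot k)\,\partial_xw+\Upsilon\cdot\big(\nabla_Y(\phi\cdot\sigma)+\partial_xw\,\nabla_Y\beta\big)\Big]\dd t' .
\]
The first term is $O(\tau)$. The identity $\int_s^t\phi\cdot\sigma\dd t'=w(s)+\int_s^t\partial_xw\dd W$ gives $\E_s\int_s^t|\partial_xw|^2\le Ct^2$. Hence the second term is at most $CV_s\,t\,\tau^{-1/2}$.

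Let $\mathsf S=\sup V^{-N_1}|\partial_xw|$, which is finite. By \eqref{eq:kernel}, the third term is at most
\[
C(1+\mathsf S)\sum_{i<j}\E_s\int_s^tV^{N_1+1}\kappa_{ij}(Y_{ij})|\Upsilon_{ij}|\dd t' .
\]
We always have $|\Upsilon_{ij}|\le C\tau$. On $\G(s,t')$, with $r=t'-s$, integration by parts also gives $|\Upsilon_{ij}|\le A+Cr^{29/20}$. On that event, therefore, $|\Upsilon_{ij}|\le C\tau^{1/8}(A+r^{4/3})^{7/8}$. The singular term in Lemma~\ref{lem:occ} then produces the integrable factor $\tau^{1/8}r^{-14/15}$. For $t'\le2R_0\eps$ we use $\kappa_{ij}\le1/\eps$ instead. Altogether,
\[
|\partial_xw|\le CV\,t\,\tau^{-1/2}+C\tau^{1/8}V^{N_1+N_0+1}(1+\mathsf S).
\]
Choosing $\tau=\vartheta V^{-8(N_0+1)}$ gives $\mathsf S\le Ct\vartheta^{-1/2}+C\vartheta^{1/8}(1+\mathsf S)$. We take $\vartheta$ to be the minimum of $t$ and a small constant.
\end{proof}

\subsection{Comparison of two time-scale ratios}

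Follow an agent of the $\eps'$-population, with cumulative payoff $Y'$ and strategy $\sigma'$. Along the \emph{same} opinion path, define $Y_t=\int_0^tp^\eps(s,v_s,u)\dd s$ and $\sigma_t=\Phi_{Y_t/\eps}(\sigma_0)$. Set
\[
\Delta(t)=d_t(q^\eps,q^{\eps'}),\qquad h(t)=\int_0^t(p^{\eps'}-p^\eps)\dd s,\qquad\pi(t)=\E\big[V_t^{N_1+1}|\sigma'_t-\sigma_t|\big].
\]

\begin{proposition}[Stability]\label{prop:stab}
For every $\mu>\lambda$ there are $\delta,t_0,R,C>0$ with the following property. If $R\eps\le t_1\le t_0$ and $\|z(t/\eps)-z(t/\eps')\|\le\delta$ on $[t_1,t_0]$, then
\[
\Delta(T)\le C\,t_1^{-\mu}E_1,\qquad E_1:=\eps+\Delta(t_1)+\int_0^{t_1}\pi\dd t .
\]
\end{proposition}

\begin{proof}
We take $t_0\le\min(t_*,r_*,T)$ and $R\ge2R_0$.

\medskip\noindent\textit{Step 1: Feedback on the opinions.} Define $\tilde q$ by $\langle\tilde q(t),\phi\rangle=\E[\phi(v_t,u)\cdot\sigma_t]$. Let $\beta'$ be the actual drift of the agent, and let $\beta$ be the drift in \eqref{eq:back}. It\^o's formula for $w(s,x_s,Y_s)$ gives
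\[
\int_0^t\langle\tilde q-q^\eps,\phi\rangle\dd s=\E\int_0^t(\beta'-\beta)\,\partial_xw\dd s .
\]
The equation for $m$ implies $|m^\eps-m^{\eps'}|\le C\Delta$, so $|\beta'-\beta|\le CV(|\sigma'-\sigma|+\Delta)$. Using Lemma~\ref{lem:grad} and taking the supremum over $\phi$, we get
\begin{equation}\label{eq:feed}
\int_0^t\|\tilde q-q^\eps\|_*\dd s\le Ct^{1/8}\int_0^t(\pi+\Delta)\dd s,\qquad\text{while}\qquad\|q^{\eps'}-\tilde q\|_*\le C\pi .
\end{equation}

\medskip\noindent\textit{Step 2: Atypical paths.} We have $|Y'-Y|\le C\Delta$. Pass from $\sigma$ to $\sigma'$ by first interpolating along $Y^\vartheta=(1-\vartheta)Y+\vartheta Y'$, and then changing $\eps$ into $\eps'$. By \eqref{eq:kernel} and \eqref{eq:gumbel},
\[
|\sigma'-\sigma|\le C\sum_{i<j}\Big[\Delta\int_0^1\kappa_{ij}(Y^\vartheta_{ij})\dd\vartheta+\eps\,\tilde\kappa(Y'_{ij})\Big],\qquad\tilde\kappa(y)=\eps^{-1}\PP_\gamma(|y|\le4\eps|\xi|).
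\]
Here $\int\tilde\kappa\le C(1+|\log\sigma_0|)$, which is $g_0$-integrable. Apply Lemma~\ref{lem:occ} with $s=0$ and average over the initial state. We obtain a function $\ell$ with $\int_0^T\ell\le C$ such that, under $\PP$ and $\QQ$ and for $t\ge t_1$,
\begin{equation}\label{eq:atyp}
\E\big[V_t^{N_1+1}|\sigma'-\sigma|\mathbf 1_{\G^c}\big]\le\ell(t)(\Delta+\eps),\qquad\G=\G(0,t).
\end{equation}
For $t\ge t_0$ the same lemma gives $\pi\le C_{t_0}(1+\ell)(\Delta+\eps)$.

\medskip\noindent\textit{Step 3: Linear response at small times.} Let $t\in[t_1,t_0]$. Under $\QQ$, the path $B=x-x_0$ is independent of the initial state, and $v_s=\tanh(\operatorname{artanh}v_0+\nu B_s)$. For bounded $B_s$, this map of $v_0$ is within $C|B_s|$ of the identity in $C^3(I)$. Given $B$, we can therefore write $Y_t/t=\tilde z(v_0,u)$ and $Y'_t/t=\tilde z'(v_0,u)$ with $\tilde z,\tilde z'\in X$. On the tube $\mathcal C=\{\sup_{[0,t]}|B|\le4t^{9/20}\}$, which contains $\G$,
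\[
\|\tilde z-z^\eps\|+\|\tilde z'-z^{\eps'}\|\le Ct^{9/20},\qquad\|\tilde z'-\tilde z-h/t\|\le Ct^{9/20}\Delta/t .
\]
By Lemma~\ref{lem:layer}, both $\tilde z$ and $\tilde z'$ are within $\delta+Ct_0^{9/20}$ of $z(t/\eps)$, which is close to $\Lambda$ for large $R$. So \eqref{eq:gumbel} and Lemma~\ref{lem:static}(i) give $\E_\QQ[|\sigma'-\sigma|\mid B]\le C(\Delta+\eps)/t$ on $\mathcal C$.

On $\G$ the weight $V_t$ is bounded, $|v_t-v_0|\le Ct^{9/20}$, and the Girsanov density is $1+O(t^{1/4})$. Combining these facts with \eqref{eq:atyp} under both laws, we find
\begin{gather}
\pi\le C(t^{-1}+\ell)(\Delta+\eps),\label{eq:pi}\\
q^{\eps'}-\tilde q=\E_\QQ\big[\mathbf 1_{\mathcal C}\big(\B_{\eps'/t}(\tilde z')-\B_{\eps/t}(\tilde z)\big)\big]+O\big((t^{-3/4}+\ell)(\Delta+\eps)\big).\nonumber
\end{gather}
Replace both choice maps by $\B_0$, at a cost $O(\eps/t)$, and linearize at $z(t/\eps)$. Since $\QQ(\mathcal C)=1-O(t)$, and in view of \eqref{eq:feed} and \eqref{eq:pi}, we arrive at
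\begin{equation}\label{eq:lin}
\begin{gathered}
q^{\eps'}-q^\eps=t^{-1}\DB_0(z(t/\eps))\,h+\mathcal R,\\
\varrho(t):=\int_{t_1}^t\|\mathcal R\|_*\dd s\le CE_1\Big(1+\log\frac t{t_1}\Big)+\int_{t_1}^t\Big(\frac{\delta'}s+C\ell\Big)\Delta\dd s .
\end{gathered}
\end{equation}
Here $\delta'\to0$ as $\delta,t_0,1/R\to0$, and $C$ does not depend on these three parameters.

\medskip\noindent\textit{Step 4: The singular Gronwall argument.} For $t\le t_0$ let
\[
\mathsf S(t)=\sup_{t_1\le s\le t}(t_1/s)^\mu\Delta(s),\qquad\mathsf H(t)=E_1+\delta'\mathsf S(t)+\int_{t_1}^t\ell\,\mathsf S\dd s .
\]
Then $\varrho(s)\le C\mathsf H(t)(s/t_1)^\mu$ for $s\le t$. Applying $\J$ to \eqref{eq:lin} gives $\dot h=t^{-1}L(z(t/\eps))h+\J\mathcal R$. By (A2), integration by parts and $\mu>\lambda$,
\[
\|h(t)\|\le C(t/t_1)^\lambda E_1+C\int_{t_1}^t(t/s)^\lambda\dd\varrho(s)\le C\mathsf H(t)(t/t_1)^\mu .
\]
Integrating \eqref{eq:lin} now gives $\mathsf S\le C\mathsf H$. We fix the parameters so that $C\delta'\le1/2$, and Gronwall's lemma yields $\mathsf S(t_0)\le CE_1$.

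By \eqref{eq:pi}, $\int_0^{t_0}(\pi+\Delta)\dd s\le Ct_1^{-\mu}E_1$. For $t\ge t_0$, \eqref{eq:feed} and Step~2 give
\[
\Delta(t)\le Ct_1^{-\mu}E_1+C\int_{t_0}^t(1+\ell)\Delta\dd s .
\]
A second application of Gronwall's lemma completes the proof.
\end{proof}

\section{Classification of the fast-strategy limits}\label{sec:main}

\begin{theorem}[Fast-strategy limit]\label{thm:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For $\eps_n\to0$, the sequence $q^{\eps_n}$ converges for $d_T$ if and only if $z(1/\eps_n)$ converges in $X$. The resulting correspondence is a homeomorphism from $\Lambda$ onto the set of limits. In particular, the limit as $\eps\to0$ exists exactly when $\Lambda$ is a single point.
\item[(ii)] If $q^{\eps_n}\to q$, then $f^{\eps_n}\to\sum_iq_i\otimes\delta_{e_i}$ weakly as measures in $(t,v,u,\sigma)$, and $q$ comes from a solution of \eqref{eq:limit}.
\item[(iii)] If $\Lambda$ is a single point and $\lambda<1$, the limit $q^0$ satisfies $d_T(q^\eps,q^0)\le C_\mu\eps^{1-\mu}$ for every $\mu>\lambda$.
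\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: Convergence.} Suppose $z(1/\eps_n)\to z_\infty$. The curves $z(t/\eps_n)$ approach $\Lambda$. By \eqref{eq:frozen} and Lemma~\ref{lem:static}(i), they solve the best-response equation
\[
t\dot Z=\J\B_0(Z)-Z
\]
up to an error $O(\eps_n/t)$. Its right-hand side is Lipschitz on $\mathcal N$. Hence the curves converge, locally uniformly on $(0,\infty)$, to the solution $Z$ in $\Lambda$ with $Z(1)=z_\infty$.

Fix $\mu\in(\lambda,3/2)$ and $t_1\le t_0$. Proposition~\ref{prop:stab} applies to any two late terms of the sequence. By Lemma~\ref{lem:layer} and dominated convergence, $\limsup\Delta(t_1)\le Ct_1^{3/2}$. For $t\le t_1$, both $Y_t/t$ and $Y_t'/t$ are within $C(\sqrt t+\omega_t)+o(1)$ of $Z(t)(v_0,u)$. Compare both strategies with $\mathbf b(Z(t)(v_0,u))$ through \eqref{eq:gumbel}. The summation in the proof of Lemma~\ref{lem:layer}, with \eqref{eq:mom} and the conditional Cauchy--Schwarz inequality, gives $\limsup\pi(t)\le C\sqrt t$. Since $\pi$ is bounded,
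\[
\limsup_{n,n'\to\infty}d_T(q^{\eps_n},q^{\eps_{n'}})\le Ct_1^{3/2-\mu}.
\]
Letting $t_1\to0$ shows that the sequence is Cauchy. Interlacing two sequences shows that the limit depends only on $z_\infty$. We call it $\mathcal W(z_\infty)$.

\medskip\noindent\textit{Step 2: Injectivity.} Suppose $\mathcal W(z_\infty)=\mathcal W(\bar z_\infty)$, and let $Z,\bar Z$ be the corresponding curves. By Lemma~\ref{lem:layer}, the function $h=t(Z-\bar Z)$ is $O(t^{3/2})$. It solves $t\dot h=L(Z)h+o(\|h\|)$ as $t\to0$. The bound in (A2) passes to the limit curve $Z$. Hence, for small $t$ and all $t_1<t$,
\[
\|h(t)\|\le C(t/t_1)^\mu\|h(t_1)\|\le Ct_1^{3/2-\mu}.
\]
Thus $Z=\bar Z$ near $0$, and everywhere by uniqueness. In particular $z_\infty=\bar z_\infty$.

Every sequence $z(1/\eps_n)$ is relatively compact, so $\mathcal W$ is onto the set of limits, and the equivalence in (i) follows. If $z_k\to z_\infty$ in $\Lambda$, choose $\eps_k<1/k$ with $z(1/\eps_k)$ within $1/k$ of $z_k$ and $q^{\eps_k}$ within $1/k$ of $\mathcal W(z_k)$. Step~1 gives $\mathcal W(z_k)\to\mathcal W(z_\infty)$. As $\Lambda$ is compact, $\mathcal W$ is a homeomorphism.

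\medskip\noindent\textit{Step 3: Purity and rate.} For each $t_0>0$, Lemma~\ref{lem:occ} gives $\int_{t_0}^T\PP(|Y_{t,ij}|<r)\dd t\le C_{t_0}r$, uniformly for small $\eps$. Ties are therefore negligible in the limit. The proof of Theorem~\ref{thm:ftl} then shows that $\sigma^\eps\to\mathbf b(Y)$ almost everywhere, which gives (ii).

For (iii), take $t_1=R\eps$ with $R$ large. Then Proposition~\ref{prop:stab} applies to every $\eps'\le\eps$, and $E_1\le C\eps$. It remains to let $\eps'\to0$.
\end{proof}

\section{Analysis of two-strategy models}\label{sec:two}

Let $K=2$, with a compromise strategy $C$, a stubborn strategy $S$, and $\theta=(1,0)$. To express genericity of the datum we use the tilts $g_0^\vartheta=(\Phi_{(\vartheta,0)})_\#g_0$, $\vartheta\in\R$. Tilting $g_0$ is the same as starting the frozen cumulative gain from $\vartheta$ instead of $0$.

\subsection{Quadratic payoffs and the sharp order of convergence}

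The benchmark of \cite{APR} has weights $a,b>0$ and
\[
J_{CC}=-b(v-v_*)^2,\quad J_{CS}=J_{CC}-c_{CS},\qquad J_{SS}=-a(v-u)^2,\quad J_{SC}=J_{SS}-c_{SC}.
\]
Let $\Sigma_0$ be the initial opinion variance, and put
\[
\bar c=c_{CS}+c_{SC},\qquad G_0=a(v-u)^2-b(v-m(0))^2-b\Sigma_0,\qquad\Psi(y)=\int_{\{G_0+y>0\}}\rho_0 .
\]

\begin{theorem}[Anomalous order of convergence]\label{thm:bench}
Assume (A1). For almost every $(c_{CS},c_{SC})\in(0,\infty)^2$ and all but finitely many tilts $g_0^\vartheta$, the frozen gain $z_C-z_S$ converges to $G_0+y_*$, where
\[
y_*=\bar c\,\Psi(y_*)-c_{CS},\qquad\lambda_*:=\bar c\int_{\{G_0+y_*=0\}}\frac{\rho_0}{|\nabla G_0|}\dd\mathcal H^1<1 .
\]
If $a\ne b$, the fast-strategy limit $q^0$ exists for every $T$, and the estimate
\begin{equation}\label{eq:rate}
d_T(q^\eps,q^0)=O(\eps^{1-\mu})
\end{equation}
holds for every $\mu>\lambda_*$ and fails for every $\mu\in[0,\lambda_*)$. If $a=b$, the limit exists for small $T$, and \eqref{eq:rate} holds there for $\mu>\lambda_*$.
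\end{theorem}

\begin{proof}
\textit{Step 1: The frozen game.} The profile $z$ moves on a line with direction $\mathbf e=(c_{CS},-c_{SC})$. We have $z_C-z_S=G_0+y(\zeta)$, where
\[
\zeta y'=\bar c\,\Psi(y)-c_{CS}-y+o(1).
\]
The function $\Psi$ is continuous. For $y\ne b\Sigma_0$ the profile is regular and $\Psi$ is $C^1$. By Sard's theorem, for each $\bar c$ and almost every $c_{CS}$, the right-hand side has finitely many zeros, all simple and different from $b\Sigma_0$. At late times $y$ can cross any other level in one direction only, so it converges to a zero $y_*$. By \eqref{eq:DB}, $L(z_*)h=\mathsf l(h)\mathbf e$ for a bounded linear functional $\mathsf l$ with $\mathsf l(\mathbf e)=\bar c\,\Psi'(y_*)=\lambda_*\ne1$.

The functions $\zeta y+\vartheta$ solve the same scalar equation for all tilts. If two tilts lead to the same $y_*$, the difference $d$ of these functions is non-zero and $o(\zeta)$. Lemma~\ref{lem:static}(ii) gives $\zeta d'=(\lambda_*+o(1))d$, so $|d|=\zeta^{\lambda_*+o(1)}$. Hence a zero with $\lambda_*>1$ is reached by at most one tilt. For a zero with $0<\lambda_*<1$, at most one tilt satisfies
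\begin{equation}\label{eq:fast}
\|z(\zeta)-z_*\|=O(\zeta^{\mu-1})\qquad\text{for some }\mu<\lambda_* .
\end{equation}
We discard these finitely many tilts.

\medskip\noindent\textit{Step 2: Upper bound.} Condition (A2) holds for every $\lambda\in(\lambda_*,1)$. If $a\ne b$, then $\partial_v^2(p_C-p_S)=2(a-b)$, so (A3) holds with $k=2$ for every $T$. If $a=b$, then $G_0+y_*$ is affine in $v$. It vanishes identically for no $u$, because $y_*\ne b\Sigma_0$, and Remark~\ref{rem:A3} gives (A3) for small $T$. In both cases Theorem~\ref{thm:main}(iii) applies.

\medskip\noindent\textit{Step 3: Sharpness.} Let $a\ne b$, and suppose that \eqref{eq:rate} holds with $\mu\in[0,\lambda_*)$. We may assume $\mu>0$. Use \eqref{eq:lin} with $\eps'=\eps/2$ and $t_1=R\eps$. Since $\ell$ is bounded and $z\to z_*$, we may drop $\ell$ and replace $z(t/\eps)$ by $z_*$, at the price of enlarging $\delta'$.

Write $\mathsf S=\sup_{[t_1,t_0]}(t_1/s)^\mu\Delta(s)$ and $\mathsf H=E_1+(t_1/t_0)^\mu\Delta(t_0)+\delta'\mathsf S$. Then $\varrho(s)\le C\mathsf H(s/t_1)^\mu$. The scalar $j=\mathsf l(h)$ solves $\mathrm dj/\mathrm dt=\lambda_*j/t+O(\|\mathcal R\|_*)$. Integrating \emph{backward} from $t_0$ and using $\mu<\lambda_*$, we find
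\[
|j(t)|\le C(t/t_0)^{\lambda_*}\Delta(t_0)+C\int_t^{t_0}(t/s)^{\lambda_*}\dd\varrho(s)\le C\mathsf H(t/t_1)^\mu .
\]
Integrating $\dot h=j\mathbf e/t+\J\mathcal R$ forward, and then \eqref{eq:lin}, gives the same bound for $\|h\|$ and for $\Delta$. So $\mathsf S\le C\mathsf H$. For small $\delta'$, assumption \eqref{eq:rate} then yields $\mathsf S\le C\eps$.

At $t=\zeta\eps$ with $\zeta\ge R$, this implies $\|z^{\eps/2}(t)-z^\eps(t)\|\le C\zeta^{\mu-1}$. Letting $\eps\to0$ and using Lemma~\ref{lem:layer}, we obtain $\|z(2\zeta)-z(\zeta)\|\le C\zeta^{\mu-1}$. Dyadic summation gives \eqref{eq:fast}, which we have excluded.
\end{proof}

\begin{remark}[Chapman--Enskog expansion]
We have $\lambda_*>0$ as soon as the hyperbola $\{G_0+y_*=0\}$ meets $\{\rho_0>0\}$. For $a\ne b$, the ansatz $f^\eps=f^0+O(\eps)$ is then false for the strategy-weighted marginal $q$ in the distance $d_T$. An error of size $\eps$ created in the initial layer is amplified by the agents near the hyperbola, roughly by the factor $(t/\eps)^{\lambda_*}$.
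\end{remark}

\subsection{Payoffs without a fast-strategy limit}

\begin{theorem}[Robust non-convergence]\label{thm:nolimit}
There are a datum satisfying (A1) and a non-empty $C^4$-open set of smooth two-strategy payoffs with the following property. For every $T>0$, the opinion--conviction marginals of $f^\eps$ on $[0,T]$ have uncountably many weak limit points as $\eps\to0$.
\end{theorem}

\begin{proof}
\textit{Step 1: Two camps.} Let $\rho_0=\rho_1(v)\rho_2(u)$ satisfy (A1). We take $\rho_1$ even and non-increasing on $[0,1]$, and we let $\rho_2$ give mass $1/2$ to each of two disjoint compact intervals. Choose smooth functions $\chi_1,\chi_2$, each equal to one on its own interval and to zero on the other. Set $J_{SC}=J_{SS}=0$, $J_{CC}=v+\mathsf c$ and $J_{CS}=v-\mathsf c$, where
\[
\mathsf c(u,u_*)=\frac1{\rho_1(0)}\sum_{k,l}\mathsf M_{kl}\,\chi_k(u)\chi_l(u_*),\qquad\mathsf M=\begin{pmatrix}1.1&-0.9\\0.9&1.1\end{pmatrix}.
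\]
Condition (A3) holds with $k=1$. The frozen profile is $z=(v+y_1\chi_1+y_2\chi_2,\,0)$, which is always regular, and
\begin{equation}\label{eq:planar}
\zeta y'=\mathsf M\,\mathsf F(y)-y+O(1/\zeta),\qquad\mathsf F_l(y)=\frac1{\rho_1(0)}\int_0^{y_l}\rho_1 .
\end{equation}
The operator $L(z)$ maps $X$ into the plane of the $y$-variables. It acts there as $\mathsf M\operatorname{diag}(\rho_1(y_l)/\rho_1(0))$, whose norm is at most $\sqrt{2.02}<1.43$. Thus (A2) holds with $\lambda=1.43$.

\medskip\noindent\textit{Step 2: The frozen game does not converge.} The only solution of $y=\mathsf M\mathsf F(y)$ is $0$. Indeed, by symmetry under quarter turns, a non-zero solution can be taken with $y_1>0$ and $y_2\ge0$. Since $\mathsf F_1\le y_1$, the first equation gives $\mathsf F_2\le\mathsf F_1/9$ and $y_1\le1.1\,\mathsf F_1$. The second then gives $y_2\ge\frac9{11}y_1$. By concavity $\mathsf F_2\ge\frac9{11}\mathsf F_1$, a contradiction.

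If two tilts both led to $y\to0$, the difference of their cumulative gains would be non-zero and $o(\zeta)$, and would solve $\zeta d'=(\mathsf M+o(1))d$. This forces $|d|=\zeta^{1.1+o(1)}$, which is impossible. Fix a tilt for which $y\not\to0$. There is then a small $r>0$ such that $|y|>r$ at arbitrarily late times, and $y\cdot(\mathsf M\mathsf F(y)-y)>0$ on $|y|=r$. Hence $|y|\ge r$ eventually. In that region $|\mathsf M\mathsf F(y)-y|$ is bounded below, so $y$ has no limit.

\medskip\noindent\textit{Step 3: Perturbation.} Change $J$ by at most $\delta$ in $C^4$. The frozen profile keeps the above form up to $O(\delta)$ in $X$, and \eqref{eq:planar} acquires an error $O(\delta)$. On bounded time intervals the orbit changes little. For small $\delta$ it is therefore again trapped in $|y|\ge r$ and has no limit. By continuity of $L$, condition (A2) holds with $\lambda=1.45$, and (A3) persists.

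Thus $\Lambda$ is connected and has more than one point, and Theorem~\ref{thm:main} gives uncountably many limits $q$. They have distinct marginals $\rho=q_C+q_S$. Indeed, the weak equation for $\rho$ determines the flux $(m-u)q_C$, and $u\ne m(t)$ almost surely.
\end{proof}

\section{Conclusions}

Fast replicator strategies maximize accumulated payoffs, so the limit equation keeps a memory variable. Under (A1)--(A3), its solutions that arise as limits correspond one to one with the limit points of the game with frozen opinions. The long-time behavior of that game thus decides whether the fast-strategy limit exists. In the quadratic benchmark with unequal weights and generic costs and data, it also fixes the order of convergence.

The classification concerns bounded time intervals. It does not cover frozen games that require $\lambda\ge3/2$, or limit profiles that are tied on a set of positive mass, as happens at a mixed equilibrium of a constant payoff matrix. Theorem~\ref{thm:ftl} still applies in those cases. For the benchmark with equal weights, we have proved convergence only on a short time interval.

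\begin{thebibliography}{99}
\bibitem{APR} G.~Albi, M.~Piu, D.~N.~Reynolds. Kinetic modeling for evolutionary opinion games with replicator-driven strategies. arXiv:2611.37567, 2026.
\bibitem{ADMS} S.~Almi, C.~D'Eramo, M.~Morandotti, F.~Solombrino. Mean-field limits for entropic multi-population dynamical systems. arXiv:2210.00899, 2022.
\bibitem{AFMS} L.~Ambrosio, M.~Fornasier, M.~Morandotti, G.~Savar\'e. Spatially inhomogeneous evolutionary games. \emph{Comm. Pure Appl. Math.} 74, 2021.
\bibitem{BFS} M.~Bonafini, M.~Fornasier, B.~Schmitzer. Data-driven entropic spatially inhomogeneous evolutionary games. \emph{European J. Appl. Math.} 34, 2023; arXiv:2103.05429.
\bibitem{DLS} Yu.~A.~Davydov, M.~A.~Lifshits, N.~V.~Smorodina. \emph{Local Properties of Distributions of Stochastic Functionals}. AMS, 1998.
\bibitem{DM} T.~D.~Drivas, A.~A.~Mailybaev. ``Life after death'' in ordinary differential equations with a non-Lipschitz singularity. \emph{Nonlinearity} 34, 2021; arXiv:1806.09001.
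\bibitem{EL} K.~D.~Elworthy, X.-M.~Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem{ES} J.~C.~Ely, W.~H.~Sandholm. Evolution in Bayesian games I: Theory. \emph{Games Econom. Behav.} 53, 2005.
\bibitem{HSV} J.~Hofbauer, S.~Sorin, Y.~Viossat. Time average replicator and best-reply dynamics. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot, B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.} 21, 2019.
\bibitem{LS} R.~Lahkar, R.~M.~Seymour. Reinforcement learning in population games. \emph{Games Econom. Behav.} 80, 2013.
\bibitem{LSh} R.~S.~Liptser, A.~N.~Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2nd edition, 2001.
\bibitem{McFadden} D.~McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, Academic Press, 1974.
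\bibitem{PRV} A.~Pascucci, A.~Rondelli, A.~Yu.~Veretennikov. Existence and uniqueness results for strongly degenerate McKean--Vlasov equations with rough coefficients. arXiv:2409.14451, 2024.
\bibitem{Rustichini} A.~Rustichini. Optimal properties of stimulus--response learning models. \emph{Games Econom. Behav.} 29, 1999.
\bibitem{Sznitman} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{Lecture Notes in Math.} 1464, Springer, 1991.
\bibitem{Zhang} X.~Zhang. Second order McKean--Vlasov SDEs and kinetic Fokker--Planck--Kolmogorov equations. arXiv:2109.01273, 2021.
\end{thebibliography}

\end{document}
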